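\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Pry}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rT}{\varrho_T}
\newcommand{\st}{\mathfrak{str}}
\newcommand{\bst}{\overline{\mathfrak{str}}}
\newcommand{\dens}{\mathfrak{d}}
\newcommand{\para}{\mathcal{R}}
\newcommand{\parao}{\mathcal{R}^{o}}
\newcommand{\nb}{\mathcal{N}}
\newcommand{\ko}{\kappa^{o}}
\newcommand{\MSE}{\mathrm{MSE}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the least possible bias for total correlation in the\\ correlated Bernoulli random graph model}
\author{Claude}
\date{Autonomous unpublished manuscript}
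\maketitle

\begin{abstract}
Fishkind, Athreya, Meng, Lyzinski, and Priebe proved that the total correlation of two
vertex-aligned Bernoulli random graphs has no unbiased estimator. We determine, to first
order, how small the worst-case bias can be. Let $\lambda=N\mu(1-\mu)$, where $N$ is the number
of vertex pairs and $\mu$ is the mean edge probability. For every density and total correlation
we find the local minimax bias, over all estimators, up to $o(1/\lambda)$ as $\lambda\to\infty$,
and we give one estimator that attains it everywhere. If the graphs are known to be independent,
alignment strength is already optimal in this sense. Over all parameters with $\lambda\ge L$,
where $L\to\infty$ and $L=o(N)$, the least worst-case bias is asymptotic to $4/(27L)$, while
that of alignment strength is asymptotic to $(6\sqrt3-9)/(8L)$.
We also disprove the conjecture of the same authors that modified alignment strength never has
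larger mean squared error than balanced alignment strength. For limiting density $\mu\in(0,1)$
and limiting total correlation below $1$, the conjectured inequality eventually holds if
$\min\{\mu,1-\mu\}>(22-15\sqrt2)/68\approx0.0116$, and it has counterexamples at every
density below this threshold.\\

\noindent{\bf Keywords:} minimax bias, total correlation (graph), alignment strength,
Rao-Blackwellization, moment matching.
\end{abstract}

\section{Overview}\label{sec:overview}

Two graphs on a common vertex set can resemble each other for two reasons. Their edges may be
correlated, or the same vertex pairs may be likely edges in both. The {\it correlated Bernoulli
random graph model} accommodates both effects, and the {\it total correlation} $\rT$ of \cite{TotCor}
combines them in one number. Experiments in \cite{TotCor,Phantom} tie $\rT$ to the difficulty of
graph matching. Its standard estimator is the {\it alignment strength} $\st$, which is strongly
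consistent when the edge density stays away from $0$ and $1$ \cite{TotCor}.

Fishkind, Athreya, Meng, Lyzinski, and Priebe \cite{Source} asked how $\st$ can be improved.
They found a complete and sufficient statistic for the model, and used it to build the
{\it balanced} alignment strength $\bst$ and the {\it modified} alignment strength $\st'$.
They proved that on a nondegenerate parameter space no estimator of $\rT$ is unbiased
\cite[Theorem 8]{Source}, and they conjectured that $\st'$ always has mean squared error at most
that of $\bst$ \cite[Conjecture 13]{Source}. Their impossibility proof is algebraic and gives no bound on the
size of the bias. This leaves a wide range open: when all vertex pairs share the same
parameters, the bias can be made exponentially small (Remark \ref{rem:hom}).

{\bf We give two groups of results, both derived from one second-order expansion.}
The effective sample size is $\lambda=N\mu(1-\mu)$, which for sparse graphs is essentially the
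expected number of edges.

{\bf The first group: the least possible bias.} Theorem \ref{thm:lower} shows that near any
given values of $\mu$ and $\rT$, every estimator has absolute bias at least
$\kappa(\mu,\rT)/\lambda-O(\lambda^{-3/2})$ at some parameter, for an explicit function $\kappa$.
No bound on the estimator is assumed, and the error term is uniform over all densities.
Theorem \ref{thm:upper} gives a single estimator that attains the bound everywhere. The two
theorems also treat the submodel of independent graphs, and there the optimum is
attained by alignment strength itself. Corollary \ref{cor:global} evaluates the worst case over all
parameters with $\lambda\ge L$, for $1\ll L\ll N$. The worst-case bias of alignment strength
can be reduced by about $15\%$, and asymptotically by no more.

{\bf The second group: the conjecture.} Theorem \ref{thm:conj} shows that the conjecture of
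\cite{Source} is false. The counterexamples are independent sparse Erd\H{o}s--R\'enyi graphs
to which a common set of edges has been added. The theorem also identifies, apart from a
boundary curve and the case $\rT=1$, the limiting values of $(\mu,\rT)$ with $0<\mu<1$ at which
large counterexamples exist.

We know of no earlier quantitative lower bound on the bias in this model. Alignment strength is
Cohen's kappa \cite{Cohen} for the $2\times2$ table of adjacencies, and bias reduction for kappa
coefficients has been studied for subjects sampled from one population; see \cite{MA}.
For a smooth function of a single binomial parameter, the jackknife and bootstrap reduce the bias to any
fixed power of $1/N$; see \cite{JHW}. Theorem \ref{thm:lower} shows that no method does this once the vertex pairs may
differ. Its proof uses two priors with matching moments, a device we take from the theory
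of functional estimation \cite{LNS,CaiLow,WuYang}. Extremal families of Bernoulli probabilities
with values in $\{0,s,1\}$ go back to Hoeffding \cite{Hoeffding}. Our additions are the exact
solution of the moment problem that arises here, and a truncation of the priors that keeps the
moments exactly matched, which is what allows unbounded estimators.

Section \ref{sec:model} sets up the model and notation. Section \ref{sec:results} states the
results, Section \ref{sec:pf} proves them, and Section \ref{sec:summary} lists some remaining questions.

\section{Correlated Bernoulli Random Graphs}\label{sec:model}

Number the vertex pairs $1,\ldots,N$, and let $X_i$ and $Y_i$ indicate adjacency of the $i$th pair
in the two graphs. As in \cite{Source}, $N$ may be any positive integer.

\begin{definition}
Given $p_i,\varrho_i\in[0,1]$ for $i=1,\ldots,N$, the pairs $(X_i,Y_i)$ are independent, and
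$X_i,Y_i$ are Bernoulli$(p_i)$ with correlation $\varrho_i$. Equivalently, with
$t_i:=(1-\varrho_i)p_i(1-p_i)$, the outcomes $(1,1),(1,0),(0,1),(0,0)$ have probabilities
\begin{equation}\label{eq:law}
p_i-t_i,\qquad t_i,\qquad t_i,\qquad 1-p_i-t_i .
\end{equation}
\end{definition}

We take $\theta=((p_i,t_i))_{i=1}^N$ as the parameter. Put
\[
K:=\{(p,t):0\le p\le1,\ 0\le t\le p(1-p)\},\qquad K^o:=\{(p,p(1-p)):0\le p\le 1\}.
\]
The full parameter space is $\para:=K^N$. The subset $\parao:=(K^o)^N$ describes two
independent graphs.

\subsection{Statistics and functions of the parameters}

Define
\[
\mu:=\frac1N\sum_{i=1}^Np_i,\qquad v:=\mu(1-\mu),\qquad \beta:=1-2\mu,\qquad \lambda:=Nv,
\qquad \rT:=1-\frac1\lambda\sum_{i=1}^Nt_i .
\]
Then $\beta^2=1-4v$ and $0\le\rT\le1$. (We set $\rT:=1$ if $\lambda=0$; no result depends on this.)
We write $\varrho$ for a value of $\rT$, and always $u:=1-\varrho$. On $\parao$, the total correlation equals the
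heterogeneity correlation $\varrho_H$ of \cite{TotCor,Source}, so our results on $\parao$ apply to $\varrho_H$ as well.

Let $\dens_X$ and $\dens_Y$ be the averages of the $X_i$ and of the $Y_i$, let
$\dens:=(\dens_X+\dens_Y)/2$, and let $\Delta:=\sum_i|X_i-Y_i|$. The alignment strength and the
modified alignment strength \cite[Equations (1) and (3)]{Source} are
\[
\st:=1-\frac{\Delta/N}{\dens_X(1-\dens_Y)+(1-\dens_X)\dens_Y},\qquad
\st':=1-\frac{\Delta/(2N)}{\dens(1-\dens)+\Delta/(4N^2)} .
\]
At the two sample points with $\dens\in\{0,1\}$, both are given the same fixed value in $[0,1]$.
The balanced alignment strength is $\bst:=\e(\st\mid\mathcal H)$, where the disagreement vector
$\mathcal H$ records $X_i+Y_i$ for every $i$. Given $\mathcal H$, the $\Delta$ nonzero differences
$X_i-Y_i$ are independent uniform signs.

A {\it statistic} is any real function $S$ on the sample space. We write
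$\MSE(S):=\e_\theta(S-\rT)^2$ and, for $\Theta\subseteq\para$,
\[
\mathrm{bias}(S,\Theta):=\sup_{\theta\in\Theta}\,|\e_\theta S-\rT(\theta)| .
\]

The next two functions will be the optimal bias constants.

\begin{definition}\label{def:kappa}
For $0<\mu\le\frac12$, $0\le\varrho<1$, and $0\le\tau\le1$, let
\[
\gamma(\tau):=\frac{\tau(1-\tau)}{\tau(1-\tau)+u(\tau-\mu)^2},
\]
\[
\kappa(\mu,\varrho):=\frac{u\varrho}{2}\max_{0\le\tau\le1}\big[(1-3v)\gamma(\tau)+\beta\tau\big],
\qquad
\ko(\mu,\varrho):=\frac{u\varrho\beta}{2}.
\]
Both functions are $0$ at $\varrho=1$. For $\frac12<\mu<1$ they take their values at $(1-\mu,\varrho)$.
\end{definition}

Throughout, the constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on
$N$, on the parameters, or on the statistic.

\section{The Results}\label{sec:results}

Given $N$, $\mu_0\in(0,1)$, and $\varrho_0\in[0,1]$, put $v_0:=\mu_0(1-\mu_0)$ and $\lambda_0:=Nv_0$,
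and define the neighborhood
\[
\nb(\mu_0,\varrho_0):=\Big\{\theta\in\para:\ |\mu(\theta)-\mu_0|\le v_0\lambda_0^{-1/3},\ \
|\rT(\theta)-\varrho_0|\le\lambda_0^{-1/3}\Big\}.
\]
Our main result is the following lower bound. The statistic in it may depend on $\mu_0$ and $\varrho_0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, whenever $\lambda_0\ge C$, every statistic $S$ satisfies
\begin{align}
\mathrm{bias}\big(S,\nb(\mu_0,\varrho_0)\big)&\ \ge\ \frac{\kappa(\mu_0,\varrho_0)}{\lambda_0}-\frac{C}{\lambda_0^{3/2}},\label{eq:lowfull}\\
\mathrm{bias}\big(S,\nb(\mu_0,\varrho_0)\cap\parao\big)&\ \ge\ \frac{\ko(\mu_0,\varrho_0)}{\lambda_0}-\frac{C}{\lambda_0^{3/2}}.\label{eq:lowind}
\end{align}
\end{theorem}

To attain the bound, define the {\it centered alignment strength}
\[
\st^*:=\st'+\frac{(\kappa-\ko)\big(\dens,\max\{\st',0\}\big)}{\max\{N\dens(1-\dens),1\}},
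\]
where the second term is $0$ if $\dens\in\{0,1\}$. It is a function of $\mathcal H$, so it is
balanced in the sense of \cite{Source}.

\begin{theorem}\label{thm:upper}
Let $\theta\in\para$ have $\lambda\ge1$.\\
{\bf a)} $|\e_\theta\st^*-\rT|\le\kappa(\mu,\rT)/\lambda+O(\lambda^{-3/2})$, and
$\MSE(\st^*)=\MSE(\st')+O(\lambda^{-3/2})$.\\
{\bf b)} If $\theta\in\parao$ and $S\in\{\st,\bst,\st'\}$, then
$|\e_\theta S-\rT|\le\ko(\mu,\rT)/\lambda+O(\lambda^{-3/2})$.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} are proved in Sections \ref{sec:lower} and \ref{sec:upper}.
The functions $\kappa$ and $\ko$ are Lipschitz (Lemma \ref{lem:kappa}). Hence the least worst-case bias
on $\nb(\mu_0,\varrho_0)$ is $\kappa(\mu_0,\varrho_0)/\lambda_0+O(\lambda_0^{-4/3})$, and the same holds with $\ko$
for independent graphs. At density $\frac12$, for instance, the leading term in the full model is
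$\varrho_0(1-\varrho_0)/(2N)$.

Maximizing over density and correlation gives closed forms, which we prove in Section \ref{sec:global}.

\begin{corollary}\label{cor:global}
Let $N\to\infty$ and $L\to\infty$ with $L/N\to0$, and put $\Theta_L:=\{\theta\in\para:\lambda\ge L\}$.
Then, for each $T\in\{\st,\bst,\st'\}$, and with infima over all statistics,
\[
\inf_S\mathrm{bias}(S,\Theta_L)\sim\mathrm{bias}(\st^*,\Theta_L)\sim\frac{4}{27L},
\qquad
\mathrm{bias}(T,\Theta_L)\sim\frac{6\sqrt3-9}{8L},
\]
\[
\inf_S\mathrm{bias}(S,\Theta_L\cap\parao)\sim\mathrm{bias}(T,\Theta_L\cap\parao)\sim\frac1{8L}.
\]
\end{corollary}

Numerically, $4/27\approx0.148$ and $(6\sqrt3-9)/8\approx0.174$.

\begin{remark}\label{rem:hom}
The obstruction is heterogeneity. Suppose all $(p_i,t_i)$ are equal, and let
$J:=\lfloor(N-1)/2\rfloor$. The statistic
\[
1-2|X_1-Y_1|\sum_{j=0}^{J}\ \prod_{i=2}^{2j+1}(1-2X_i)
\]
has mean $1-u(1-\beta^2)\sum_{j\le J}\beta^{2j}$. Its bias is therefore
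$u\beta^{2J+2}\le\exp(-2\lambda)$. On the other hand, letting the $p_i$ vary in any fixed
interval of positive length already forces a bias of order $1/N$; see Remark \ref{rem:interval}.
\end{remark}

We turn to the second group of results. Conjecture 13 of \cite{Source} asserts that
$\MSE(\st')\le\MSE(\bst)$ for every $N$ and every $\theta\in\para$. Define
\[
F(\mu,\varrho):=3-\big(3u|\beta|-\varrho\big)\big(u|\beta|+3\varrho\big),
\qquad
\mu_*:=\frac{22-15\sqrt2}{68}=0.01157\ldots
\]

\begin{theorem}\label{thm:conj}
Fix $\mu\in(0,1)$ and $\varrho\in[0,1)$, and consider sequences $\theta_N\in\para$ with
$\mu(\theta_N)\to\mu$ and $\rT(\theta_N)\to\varrho$ as $N\to\infty$.\\
{\bf a)} If $F(\mu,\varrho)>0$, then along every such sequence $\MSE(\st')<\MSE(\bst)$ for all large $N$.\\
{\bf b)} If $F(\mu,\varrho)<0$, then there is such a sequence, with $\theta_N\in\parao$, along which
\[
N^3\big[\MSE(\st')-\MSE(\bst)\big]\ \longrightarrow\ \frac{(1-\varrho)^3\,|F(\mu,\varrho)|}{4\mu(1-\mu)}>0 .
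\]
{\bf c)} If $\min\{\mu,1-\mu\}>\mu_*$, then $F(\mu,\cdot)$ is positive on $[0,1)$. If
$\min\{\mu,1-\mu\}<\mu_*$, then $F(\mu,\cdot)$ is negative somewhere in $(0,1)$.\\
In particular, the conjecture is false for all sufficiently large $N$.
\end{theorem}

Theorem \ref{thm:conj} is proved in Section \ref{sec:conj}.

\begin{example}\label{ex:counter}
Let all $\varrho_i=0$. Give $\lfloor N/1991\rfloor$ vertex pairs the probability $1$, and give the
others the common probability that makes $\mu=1/200$; this probability tends to $0.0045$. This is
the sequence constructed for Theorem \ref{thm:conj}b) when $(\mu,\varrho)=(\frac1{200},\frac1{10})$.
Here $F=3-2.573\cdot1.191=-0.064443$, so $N^3[\MSE(\st')-\MSE(\bst)]\to2.36\ldots$
\end{example}

\section{Proof of the Results in Section \ref{sec:results}}\label{sec:pf}

Complementing both graphs replaces each $p_i$ by $1-p_i$. It preserves $t_i$, $\lambda$, $\rT$,
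and the four alignment strength statistics. We therefore assume $\mu\le\frac12$ from now on, so that
$\beta\ge0$ and $\mu\le2v$.

We first compute the bias of alignment strength in terms of a functional $B$ of the empirical
distribution of the parameters (Section \ref{sec:prelim}). We then find the range of $B$ when $\mu$ and
$\rT$ are held fixed (Section \ref{sec:range}). The least possible bias turns out to be half the length of this range,
divided by $\lambda$.

\subsection{Preliminaries}\label{sec:prelim}

The following lemma will be applied both to the data and to randomly drawn parameters.

\begin{lemma}\label{lem:exp}
Let $0<\mu\le\frac12$, $0\le u\le1$, and $\lambda=Nv\ge1$. Let $(P_i,T_i)$, $i=1,\ldots,N$, be
independent with $0\le T_i\le\min\{P_i,1-P_i\}$, and suppose that their averages $\bar P,\bar T$ have
means $\mu$ and $uv$. Put
\[
\xi:=\frac{\bar P-\mu}{v},\quad \zeta:=\frac{\bar T-uv}{v},\quad \omega:=|\xi|+|\zeta|,\quad
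\psi:=\zeta-u\beta\xi,\quad R:=\frac{\bar T}{\bar P(1-\bar P)},
\]
with $R:=0$ if $\bar P\in\{0,1\}$.\\
{\bf a)} $\e\omega^k=O(\lambda^{-k/2})$ for $1\le k\le4$. For every index set $I$ and $0<x\le1$,
\[
\Pry\Big(\Big|\sum_{i\in I}(P_i-\e P_i)\Big|>x\lambda\Big)\le2\exp(-\lambda x^2/5),
\]
and the same bound holds for the $T_i$.\\
{\bf b)} $0\le R\le2$, $\ R=u+O(\omega)$, $\ R=u+\psi+O(\omega^2)$, and
\begin{equation}\label{eq:ER}
\e R=u+u(1-3v)\,\e\xi^2-\beta\,\e\xi\zeta+O(\lambda^{-3/2}).
\end{equation}
{\bf c)} The quantity $1/\max\{N\bar P(1-\bar P),1\}$ is $O(1/\lambda+\omega^2)$, and it equals
$1/\lambda+O(\omega/\lambda+\omega^3)$.
\end{lemma}

\begin{proof}
The summands lie in $[0,1]$, and in each sum their variances total at most $N\mu\le2\lambda$.
So the fourth central moment of each sum is at most $3(2\lambda)^2+2\lambda$, which gives the moment
bounds. The tail bound is Bernstein's inequality.

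Since $\bar T\le\min\{\bar P,1-\bar P\}$, we have $R\le2$. Also
$\bar P(1-\bar P)=v(1+\beta\xi-v\xi^2)$, and the last factor is at least $7/16$ when $\omega\le\frac12$.
In that case Taylor's theorem and $v+\beta^2=1-3v$ give
\[
R=\frac{u+\zeta}{1+\beta\xi-v\xi^2}=u+\psi+u(1-3v)\xi^2-\beta\xi\zeta+O(\omega^3),
\]
together with the two shorter expansions and c). When $\omega>\frac12$, all these estimates hold because
their left sides are bounded. Taking expectations gives \eqref{eq:ER}.
\end{proof}

Let $\pi$ be a finitely supported probability measure on $K$ with mean $(\mu,uv)$, and let $\sigma^2$
be the variance of $p$ under $\pi$. Define
\[
\eta:=\frac1v\int\big(p(1-p)-t\big)\,d\pi=\varrho-\frac{\sigma^2}{v}\ \ge0,
\qquad
s:=\frac1{uv}\int pt\,d\pi ,
\]
with $s:=\frac12$ if $u=0$. Then define
\begin{align}
B(\pi)&:=u(1-3v)\eta+u\beta\Big(s-u\mu-\frac\varrho2\Big),\label{eq:B}\\
V(\pi)&:=\frac u2-\frac1v\int t^2\,d\pi-u^2\beta(1-2s)+u^2\beta^2\Big(\eta+\frac u2\Big).\label{eq:V}
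\end{align}

\begin{lemma}\label{lem:moments}
Let $\theta\in\para$ have $\lambda\ge1$, and evaluate $B$ and $V$ at the empirical distribution $\pi$ of the
points $(p_i,t_i)$. Then
\begin{equation}\label{eq:bias}
\e_\theta S-\rT=-\frac B\lambda+O(\lambda^{-3/2})\qquad\text{for }S\in\{\st,\bst,\st'\},
\end{equation}
\begin{equation}\label{eq:mse}
N^2\big[\MSE(\bst)-\MSE(\st')\big]=\frac{u^2(uB+3V)}{\lambda}+O(\lambda^{-3/2}).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:exp} to $P_i=(X_i+Y_i)/2$ and $T_i=|X_i-Y_i|/2$. Then $\bar P=\dens$ and
$R=\Delta/(2N\dens(1-\dens))$. By \eqref{eq:law},
\[
\mathrm{Var}\,P_i=p_i(1-p_i)-\tfrac12t_i,\qquad \mathrm{Cov}(P_i,T_i)=t_i(\tfrac12-p_i),\qquad
\mathrm{Var}\,T_i=\tfrac12t_i-t_i^2 .
\]
Summing over $i$ gives
\begin{equation}\label{eq:second}
\lambda\e\xi^2=\eta+\frac u2,\qquad\lambda\e\xi\zeta=u\Big(\frac12-s\Big),\qquad
\lambda\e\zeta^2=\frac u2-\frac1v\int t^2d\pi,
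\end{equation}
and hence $\lambda\e\psi^2=V$.

Put $U:=1-\st'$. If $0<\dens<1$, then $U=R/(1+R/(2N))$. Otherwise $\omega\ge1$. Since $1/N=v/\lambda$,
in all cases
\[
U=R-\frac{u^2v}{2\lambda}+O\Big(\frac\omega\lambda+\frac1{\lambda^2}+\mathbf 1_{\{\omega\ge1\}}\Big).
\]
It follows that
\begin{equation}\label{eq:U}
U-u=O(1/\lambda+\omega),\qquad U-u=\psi+O(1/\lambda+\omega^2).
\end{equation}
By \eqref{eq:ER} and \eqref{eq:second}, it also follows that $\lambda(\e U-u)$ is within $O(\lambda^{-1/2})$ of
\[
u(1-3v)\Big(\eta+\frac u2\Big)-u\beta\Big(\frac12-s\Big)-\frac{u^2v}2
=u(1-3v)\eta+u\beta\Big(s-\frac12+\frac{u\beta}2\Big)=B .
\]
This is \eqref{eq:bias} for $\st'$.

Next let $D:=\st'-\bst$. Suppose $\Delta\ge1$, and put $W:=\sum_i(X_i-Y_i)$ and $Z:=W^2/\Delta$.
The denominator in the definition of $\st$ equals $2\dens(1-\dens)+W^2/(2N^2)$. Therefore
\[
1-\st=\frac{U}{1+y}=U\Big(1-y+y^2-\frac{y^3}{1+y}\Big),\qquad
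y:=\frac{U(Z-1)}{2N}\ge-\frac1N\ge-\frac14 .
\]
Given $\mathcal H$, the value $U$ is fixed and $W$ is a sum of $\Delta$ independent signs. So $Z-1$ has
conditional mean $0$, variance $2-2/\Delta$, and third absolute moment $O(1)$. Hence
\[
2N^2D=U^3(1-1/\Delta)+O(1/N).
\]
Now $U^3/\Delta\le4R/\Delta\le\min\{8,\,2/(N\dens(1-\dens))\}$, which is $O(1/\lambda+\omega^2)$ by
Lemma \ref{lem:exp}c). Thus
\begin{equation}\label{eq:D}
2N^2D=R^3+O(1/\lambda+\omega^2)=u^3+3u^2\psi+O(1/\lambda+\omega^2).
\end{equation}
This also holds when $\Delta=0$, since then $D=R=0$.

In all cases $D=O(N^{-2})$, and $\e\st=\e\bst$, so \eqref{eq:bias} holds for $\bst$ and $\st$. Finally,
$\MSE(\bst)-\MSE(\st')=\e[2D(U-u)]+\e D^2$. By \eqref{eq:U}, \eqref{eq:D}, and
Lemma \ref{lem:exp}a), $N^2$ times this quantity is
$u^3\,\e(U-u)+3u^2\,\e\psi^2+O(\lambda^{-3/2})$. This is \eqref{eq:mse}.
\end{proof}

\subsection{The range of the bias coefficient}\label{sec:range}

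\begin{lemma}\label{lem:range}
Fix $0<\mu\le\frac12$ and $0\le\varrho\le1$, and consider finitely supported probability measures on
$K$ with mean $(\mu,uv)$.\\
{\bf a)} Every such $\pi$ has $u\mu\le s\le u\mu+\varrho$ and $-\ko\le B(\pi)\le2\kappa-\ko$. If $\pi$
is supported on $K^o$, then $|B(\pi)|\le\ko$.\\
{\bf b)} Let $0<\varrho<1$ and $0\le\tau\le1$, and put $s=u\mu+\varrho\tau$. There are two such measures
$\pi^o_\tau$ and $\pi_\tau$ with
\[
B(\pi_\tau^o)=u\varrho\beta\tau-\ko,\qquad
B(\pi_\tau)=u\varrho\big[(1-3v)\gamma(\tau)+\beta\tau\big]-\ko .
\]
The first is supported on the points of $K^o$ with $p\in\{0,s,1\}$. The second is supported on
$(s,s(1-s))$ and one point $(z,0)$.
\end{lemma}

\begin{proof}
If $\varrho=1$, then $B=0$. If $\varrho=0$, then $\eta=\sigma^2=0$ and $s=\mu$, so again $B=0$. Part a) holds in
both cases, so assume $0<\varrho<1$.

The measure $t\,d\pi/(uv)$ is a probability measure concentrated on $0<p<1$, and under it $p$ has mean
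$s$. Put $\alpha:=uv/(s(1-s))$. Suppose that $f\ge0$ on $[0,1]$ and that $f(p)/(p(1-p))$ is convex on $(0,1)$. Then
$t\le p(1-p)$ and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\int f(p)\,d\pi\ \ge\ \int_{0<p<1}\frac{f(p)}{p(1-p)}\,t\,d\pi\ \ge\ \alpha f(s).
\end{equation}
Taking $f(p)=p$ and $f(p)=1-p$ yields
\begin{equation}\label{eq:feasible}
\alpha s\le\mu,\qquad\alpha(1-s)\le1-\mu .
\end{equation}
These two inequalities are equivalent to $s=u\mu+\varrho\tau$ with $0\le\tau\le1$. For such $s$,
\begin{equation}\label{eq:identity}
s-\mu=\varrho(\tau-\mu),\qquad s(1-s)-uv=\varrho\big[\tau(1-\tau)+u(\tau-\mu)^2\big]>0,
\end{equation}
so $\alpha<1$.

For any affine function $\ell$,
\[
\frac{\ell(p)^2}{p(1-p)}=\frac{\ell(0)^2}{p}+\frac{\ell(1)^2}{1-p}-\big(\ell(1)-\ell(0)\big)^2
\]
is convex, so \eqref{eq:jensen} applies to $f=\ell^2$. Choose $\ell(p)=\sigma^2+(s-\mu)(p-\mu)$. Then
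$\ell(s)\ge0$ and $\int\ell^2d\pi=\sigma^2\ell(s)$, so $\sigma^2\ge\alpha\ell(s)$. By \eqref{eq:identity}, this says
\begin{equation}\label{eq:var}
\sigma^2\ \ge\ \frac{\alpha}{1-\alpha}(s-\mu)^2=v\varrho\big(1-\gamma(\tau)\big).
\end{equation}
Therefore $0\le\eta\le\varrho\gamma(\tau)$, and $\eta=0$ if $\pi$ is supported on $K^o$. Since
\[
B(\pi)=u(1-3v)\eta+u\varrho\beta\tau-\ko,
\]
part a) follows.

For b), define $\alpha$ from the given $s$, and give both measures mass $\alpha$ at $(s,s(1-s))$.
Complete $\pi^o_\tau$ with mass $\mu-\alpha s$ at $(1,0)$ and mass $1-\mu-\alpha(1-s)$ at $(0,0)$.
Complete $\pi_\tau$ with mass $1-\alpha$ at $(z,0)$, where $z:=(\mu-\alpha s)/(1-\alpha)$.
By \eqref{eq:feasible}, the masses are nonnegative and $0\le z\le1$. Both measures have the required
mean and the given value of $s$. The first has $\eta=0$. The second has equality in \eqref{eq:var}, so it has
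$\eta=\varrho\gamma(\tau)$.
\end{proof}

\begin{lemma}\label{lem:kappa}
The functions $\kappa$ and $\ko$ are Lipschitz on $(0,1)\times[0,1]$. With $r:=\sqrt{1-\varrho}$,
\[
\kappa\le r^2(1-r),\qquad 2\kappa-\ko\le\tfrac12r^2(1-r)(3-r),\qquad
\lim_{\mu\to0}\kappa(\mu,\varrho)=r^2(1-r).
\]
\end{lemma}

\begin{proof}
By symmetry it is enough to treat $\mu\le\frac12$, where $\ko$ is a polynomial. Since $\gamma\le1=\gamma(\mu)$, the
maximum in Definition \ref{def:kappa} is attained at some $\tau\ge\mu$. For the same reason it is unchanged if $\tau-\mu$ is
replaced by $h:=\max\{\tau-\mu,0\}$. With $A:=\tau(1-\tau)$, we thus have
\[
2\kappa=\varrho\sup_{0<\tau<1}\big[(1-3v)g+u\beta\tau\big],\qquad g:=\frac{uA}{A+uh^2}\in[0,1].
\]
Here $\partial g/\partial u=A^2/(A+uh^2)^2\in[0,1]$. If $h=0$, then $\partial g/\partial\mu=0$. If $h>0$, then
$A+h^2\ge h(1-\tau)+h(\tau-\mu)\ge h/2$, and so
\[
\Big|\frac{\partial g}{\partial\mu}\Big|=\frac{2u^2Ah}{(A+uh^2)^2}\le\frac{2uh}{A+h^2}\le4 .
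\]
A supremum of uniformly Lipschitz functions is Lipschitz, which proves the first claim.

The other claims are trivial for $\varrho\in\{0,1\}$, so let $0<\varrho<1$. Put
$\gamma_0(x):=(1-x)/(1-\varrho x)$. The function $\gamma_0(x)+x$ is concave on $[0,1]$, and its maximum is
$c:=2/(1+r)\ge1$, attained at $x=1/(1+r)$.

Given $\tau$, let $x:=0$ if $\tau\le2\mu$, and let $x:=(\tau-2\mu)/\beta$ otherwise. Then
$\tau\le2\mu+\beta x$. Also $\gamma(\tau)\le\gamma_0(x)$, because $(\tau-\mu)^2\ge\tau(\tau-2\mu)$.
Since $1-3v=\beta^2+v$, the maximum $w$ in Definition \ref{def:kappa} satisfies
$w\le\beta^2c+v+2\mu\beta$. Using $\mu\beta\le v$ and $\beta^2=1-4v$, we get
\[
w\le c,\qquad w-\frac\beta2\le\beta^2\Big(c-\frac12\Big)+v+\mu\beta\le c-\frac12 .
\]
As $2\kappa=u\varrho w$ and $u\varrho=r^2(1-r^2)$, these are the two stated inequalities. The limit
follows on taking $\tau=1/(1+r)$, since $\gamma(\tau)\to\gamma_0(\tau)$ as $\mu\to0$.
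\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

In this section we drop the subscript $0$. Thus $\mu,\varrho,\lambda$ describe the center of the neighborhood
$\nb=\nb(\mu,\varrho)$, and $\rT(\theta)$ is the total correlation at $\theta$.

By \eqref{eq:law}, if the coordinates of $\theta$ are drawn independently from $\pi$, then the law of the data
depends only on the mean of $\pi$. Such a prior can put mass outside $\nb$, where we have no control of $\e_\theta S$.
Conditioning the prior on $\nb$ would change the law of the data. Instead we write the difference of two
priors as a telescoping sum, as in Lindeberg's replacement method, and truncate each term using only the
coordinates that it does not replace.

\begin{lemma}\label{lem:priors}
Suppose $\lambda$ exceeds a suitable absolute constant. Let $\nu_0,\nu_1$ be finitely supported
probability measures on $K$, each with mean $(\mu,uv)$ and with $\nu_j(p>0)\le\lambda\mu$. Then for every
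statistic $S$ there is $\theta\in\nb$, with all coordinates in the union of the two supports, such that
\[
|\e_\theta S-\rT(\theta)|\ \ge\ \frac{|B(\nu_1)-B(\nu_0)|}{2\lambda}-O(\lambda^{-3/2}).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:exp} with $(P_i,T_i)=(p_i,t_i)$ drawn independently from $\nu_j$. Then
$R=1-\rT(\theta)$, $\lambda\e\xi^2=\varrho-\eta$, and $\lambda\e\xi\zeta=u(s-\mu)$, where $\eta$ and $s$ belong to $\nu_j$.
By \eqref{eq:ER},
\[
\int\rT\,d\nu_j^{\otimes N}=\varrho+\frac{u(1-3v)(\eta-\varrho)+u\beta(s-\mu)}{\lambda}+O(\lambda^{-3/2}).
\]
Comparison with \eqref{eq:B} gives
\begin{equation}\label{eq:gap}
\int\rT\,d\big(\nu_1^{\otimes N}-\nu_0^{\otimes N}\big)=\frac{B(\nu_1)-B(\nu_0)}{\lambda}+O(\lambda^{-3/2}).
\end{equation}

Now write
\[
\nu_1^{\otimes N}-\nu_0^{\otimes N}=\sum_{k=1}^N\Gamma_k,\qquad
\Gamma_k:=\nu_1^{\otimes(k-1)}\otimes(\nu_1-\nu_0)\otimes\nu_0^{\otimes(N-k)} .
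\]
Let $\chi_k(\theta)$ be the indicator that
\[
\Big|\sum_{i\ne k}(p_i-\mu)\Big|\le\lambda^{3/5}\quad\text{and}\quad
\Big|\sum_{i\ne k}(t_i-uv)\Big|\le\lambda^{3/5},
\]
and define the signed measure $\Gamma:=\sum_k\chi_k\Gamma_k$. It has three properties.

First, $\Gamma$ is supported in $\nb$. Indeed, $\chi_k(\theta)=1$ implies
$|\xi|,|\zeta|\le\lambda^{-2/5}+\lambda^{-1}$, and then $|\rT(\theta)-\varrho|=O(\lambda^{-2/5})$ by
Lemma \ref{lem:exp}b). These bounds are below $\lambda^{-1/3}$ for large $\lambda$.

Second, $\int\e_\theta S\,d\Gamma(\theta)=0$ exactly. By \eqref{eq:law}, $\e_\theta S$ is affine in $(p_k,t_k)$ when the
other coordinates are fixed. The factor $\chi_k$ does not involve $(p_k,t_k)$, and $\nu_1-\nu_0$
integrates every affine function to zero.

Third, $\Gamma$ is close to $\nu_1^{\otimes N}-\nu_0^{\otimes N}$ in the total variation norm $\|\cdot\|$, the sum of the
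absolute masses. Each $\nu_j$ is within $2\lambda\mu$ of the point mass at $(0,0)$, so
$\|\nu_1-\nu_0\|\le4\lambda\mu$. By Lemma \ref{lem:exp}a) with $x=\lambda^{-2/5}$, the coordinates other than the $k$th
make $\chi_k=0$ with probability at most $4\exp(-\lambda^{1/5}/5)$. As $N\mu\le2\lambda$,
\[
\big\|\Gamma-(\nu_1^{\otimes N}-\nu_0^{\otimes N})\big\|\le32\lambda^2\exp(-\lambda^{1/5}/5)=O(\lambda^{-2}).
\]
So $\|\Gamma\|\le2+O(\lambda^{-2})$. Since $0\le\rT\le1$, Equation \eqref{eq:gap} also holds with $\Gamma$ on the left.

By the second property,
\[
\Big|\int\rT\,d\Gamma\Big|=\Big|\int\big(\rT(\theta)-\e_\theta S\big)\,d\Gamma(\theta)\Big|
\le\|\Gamma\|\max_{\theta}|\e_\theta S-\rT(\theta)|,
\]
where the maximum is over the $\theta\in\nb$ with coordinates in the two supports. This finite set is nonempty by
Lemma \ref{lem:exp}a). Since $B$ is bounded, the lemma follows.
\end{proof}

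We now prove Theorem \ref{thm:lower}. The set $\nb\cap\parao$ is nonempty for large $\lambda$: apply Lemma \ref{lem:priors} with
$\nu_0=\nu_1$ the measure on $K^o$ that is supported on $p\in\{u\mu,1\}$ and has mean $(\mu,uv)$.

Put $\varepsilon:=\lambda^{-1/2}\le\frac12$. Both $\kappa$ and $\ko$ are at most $u\varrho$, so there is nothing more to prove if
$u\varrho\le\varepsilon$. Assume therefore that $\varepsilon<\varrho<1$. Then $\tau\ge\varepsilon$ implies
$u\mu+\varrho\tau\ge1/\lambda$. By Markov's inequality, the condition $\nu(p>0)\le\lambda\mu$ of
Lemma \ref{lem:priors} holds whenever every atom of $\nu$ has $p=0$ or $p\ge1/\lambda$. In particular, it holds for
$\pi^o_\tau$ when $\tau\ge\varepsilon$.

For \eqref{eq:lowind}, take $\nu_0=\pi^o_\varepsilon$ and $\nu_1=\pi^o_1$. Both are supported on $K^o$, with
$B(\nu_0)=-\ko+O(\varepsilon)$ and $B(\nu_1)=\ko$. Lemma \ref{lem:priors} gives the claim.

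For \eqref{eq:lowfull}, keep $\nu_0$. Let $\tau_*\ge\mu$ attain the maximum in Definition \ref{def:kappa}, and put
$\tau:=\max\{\tau_*,\varepsilon\}$. If $\tau\ne\tau_*$, then $\mu\le\varepsilon=\tau$, and so
$1-\gamma(\tau)\le\varepsilon/(1-\varepsilon)\le2\varepsilon$. In either case
\[
B(\pi_\tau)\ge2\kappa-\ko-O(\varepsilon).
\]
If the atom $(z,0)$ of $\pi_\tau$ has $0<z<1/\lambda$, split its mass between $(0,0)$ and $(1/\lambda,0)$ so as to
preserve the mean. Otherwise leave $\pi_\tau$ unchanged. Call the result $\nu_1$. The splitting preserves $s$ and raises
$\sigma^2$ by at most $\mu/\lambda\le2v/\lambda$, so it changes $B$ by at most $2/\lambda$. Hence
$B(\nu_1)-B(\nu_0)\ge2\kappa-O(\varepsilon)$, and Lemma \ref{lem:priors} gives \eqref{eq:lowfull}. \qed

\begin{remark}\label{rem:interval}
Let $I\subseteq[0,1]$ be a fixed interval of positive length. Choose $a$ and $h>0$ with $[a,a+3h]\subseteq I$ and
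$a+\frac32h\ne\frac12$. On $K^o$, let $\nu_0$ have masses $\frac14,\frac34$ at $p=a,\,a+2h$, and let $\nu_1$ have masses
$\frac34,\frac14$ at $p=a+h,\,a+3h$. The first two moments of $p$ agree and the third moments differ. So the measures have the
same mean and different values of $s$, and $B(\nu_0)\ne B(\nu_1)$. For large $N$ we have $\lambda\mu\ge1$, and
Lemma \ref{lem:priors} applies. Thus every statistic has worst-case bias at least $c_I/N$, for some $c_I>0$ and all large $N$,
over independent graphs with all $p_i\in I$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Part b) is \eqref{eq:bias} combined with Lemma \ref{lem:range}a).

For part a), use the notation of the proof of Lemma \ref{lem:moments}, and put $M:=(\kappa-\ko)(\mu,\rT)$. This is the midpoint
of the interval in Lemma \ref{lem:range}a), so $|M-B|\le\kappa(\mu,\rT)$. We have $|\dens-\mu|\le\omega$ and, by \eqref{eq:U},
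$|\max\{\st',0\}-\rT|=O(\omega+1/\lambda)$. The function $\kappa-\ko$ is bounded and Lipschitz, so
Lemma \ref{lem:exp}c) gives
\[
\st^*-\st'=\frac M\lambda+O\Big(\frac\omega\lambda+\frac1{\lambda^2}+\omega^3\Big).
\]
This includes the two sample points with $\dens\in\{0,1\}$, where $\omega\ge1$. Taking expectations and using \eqref{eq:bias},
we obtain $\e_\theta\st^*-\rT=(M-B)/\lambda+O(\lambda^{-3/2})$, which gives the bias bound.

By Lemma \ref{lem:exp}c) again, $\st^*-\st'=O(1/\lambda+\omega^2)$, which has $L^2$ norm $O(1/\lambda)$. By \eqref{eq:U},
$\st'-\rT$ has $L^2$ norm $O(\lambda^{-1/2})$. The claim about mean squared error now follows from the Cauchy--Schwarz
inequality. \qed

\subsection{Proof of Corollary \ref{cor:global}}\label{sec:global}

On $[0,1]$, the function $r^2(1-r)$ has maximum $4/27$, at $r=2/3$. The function $\frac12r^2(1-r)(3-r)$ has maximum
$(6\sqrt3-9)/8$, at $r=(3-\sqrt3)/2$. Also $\ko\le\frac18<(6\sqrt3-9)/8$. All the upper bounds therefore follow from
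Theorem \ref{thm:upper}, Equation \eqref{eq:bias}, and Lemmas \ref{lem:range} and \ref{lem:kappa}.

For the lower bounds, choose $\mu_0\le\frac12$ with $\lambda_0=L+L^{3/4}$. This is possible for large $N$, and $\mu_0\to0$.
On $\nb(\mu_0,\varrho_0)$ we have $\lambda\ge\lambda_0-\lambda_0^{2/3}$, so eventually $\nb(\mu_0,\varrho_0)\subseteq\Theta_L$.
Since $\kappa(\mu_0,\frac59)\to\frac4{27}$ and $\ko(\mu_0,\frac12)\to\frac18$, Theorem \ref{thm:lower} gives the lower bounds
on both infima.

It remains to find parameters at which alignment strength has the stated bias. Let $r=(3-\sqrt3)/2$. Give
$\lceil r\lambda_0/(1-r)\rceil$ vertex pairs the parameters $p_i=1-r$ and $\varrho_i=0$. Give the other pairs $\varrho_i=1$ and the
common value of $p_i$ that makes $\mu=\mu_0$; this value is asymptotic to $(1-r)\mu_0$. Then $\lambda=\lambda_0$ and $s=1-r$, while
$u\to r^2$ and $\eta\to1-r$. By \eqref{eq:B},
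\[
B\ \to\ r^2(1-r)+r^2\Big(1-r-\frac{1-r^2}2\Big)=\frac12r^2(1-r)(3-r)=\frac{6\sqrt3-9}8 .
\]
Equation \eqref{eq:bias} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:conj}}\label{sec:conj}

By \eqref{eq:mse}, we must determine the sign of $uB+3V$. Consider any parameter with $0<\mu\le\frac12$ and $u>0$, and put
$m:=u\beta$ and $b:=1-2s$. Then $s-u\mu-\varrho/2=(m-b)/2$, so \eqref{eq:B} and \eqref{eq:V} give
\[
uB+3V=u^2(1-3v+3\beta^2)\,\eta+\frac u4\big(6-14mb+8m^2\big)-\frac3v\int t^2d\pi .
\]
The first term is nonnegative. By Jensen's inequality for the measure $t\,d\pi/(uv)$,
\[
\int t^2d\pi\le\int p(1-p)\,t\,d\pi\le uv\,s(1-s)=\frac{uv(1-b^2)}4 .
\]
By Lemma \ref{lem:range}a), we may write $b=m+x$ with $|x|\le\varrho$. Therefore
\begin{equation}\label{eq:f}
uB+3V\ \ge\ \frac u4\big(3+3b^2-14mb+8m^2\big)=\frac u4f(x),\qquad f(x):=3-3m^2-8mx+3x^2 .
\end{equation}
Equality holds when the graphs are independent and the $p_i$ take only one value in $(0,1)$. Note that
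$f(\varrho)=F(\mu,\varrho)$.

{\bf a)} Suppose $F(\mu,\varrho)>0$. We claim that $f>0$ on $[-\varrho,\varrho]$. The vertex of $f$ is at $4m/3$. If $\varrho\le4m/3$,
the minimum on the interval is $f(\varrho)>0$. Otherwise $7m/3<m+\varrho\le1$, so $m<3/7$ and $f\ge3-25m^2/3>0$. This proves the
claim. The minimum of $f$ on $[-\varrho,\varrho]$ is continuous in $(\mu,\varrho)$, so $u^2(uB+3V)$ is eventually bounded below by a
positive constant along $\theta_N$. Since $\lambda\to\infty$, Equation \eqref{eq:mse} gives a).

{\bf b)} Let all $\varrho_i=0$. Give $k:=\lfloor N\varrho\mu/(1-u\mu)\rfloor$ vertex pairs the probability $1$, and give the others
the probability $p:=(N\mu-k)/(N-k)$. The mean probability is $\mu$, and $p\to u\mu$. Since $(1-k/N)(1-p)=1-\mu$, we have
$1-\rT(\theta_N)=p/\mu\to u$. Equality holds in \eqref{eq:f}, and $b=1-2p\to m+\varrho$. So $uB+3V\to uF(\mu,\varrho)/4$.
By \eqref{eq:mse},
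\[
N^3\big[\MSE(\bst)-\MSE(\st')\big]\ \to\ \frac{u^3F(\mu,\varrho)}{4v},
\]
which is b).

{\bf c)} For $0\le\beta<1$, expanding in powers of $\varrho$ gives
\[
F=3(1-\beta^2)-2(4\beta-3\beta^2)\varrho+(3+8\beta-3\beta^2)\varrho^2 .
\]
The leading coefficient is positive. The vertex $(4\beta-3\beta^2)/(3+8\beta-3\beta^2)$ lies in $[0,1)$, and it is positive if
$\beta>0$. The discriminant is $4(34\beta^2-24\beta-9)$. It is negative for $0\le\beta<\beta_*$ and positive for $\beta>\beta_*$, where
$\beta_*:=(12+15\sqrt2)/34=1-2\mu_*$. This proves c). \qed

\section{Summary and future directions}\label{sec:summary}

The nonexistence theorem of \cite{Source} has a sharp quantitative form. Up to $o(1/\lambda)$, the least local worst-case bias
in estimating total correlation is $\kappa/\lambda$ in the full model and $\ko/\lambda$ for independent graphs. Alignment strength
attains the second bound, and a correction depending only on $\dens$ and $\Delta$ attains the first. The passage from $\bst$ to
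$\st'$ does not change the bias at this order.

The conjectured ordering of $\bst$ and $\st'$ by mean squared error fails for suitable large graphs at every density below
$\mu_*$. The violation is small, of order $N^{-3}$ in our examples. Our argument is asymptotic: it does not give the smallest
$N$ with a counterexample, nor does it exclude small counterexamples at higher densities.

Two questions about bias remain. For independent graphs at density $\frac12$ the constant $\ko$ vanishes, and we do not
determine the order of the local minimax bias there. It would also be useful to have the sharp constant for the model of
\cite{TotCor}, in which all $\varrho_i$ share one unknown value.

\end{document}
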